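# The Number of Features Needed by Soft Labels for Skeleton Estimation in Gaussian DAG Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary:** Liu, Sun and Liu (2019) estimate the skeletons of $K$ Gaussian directed acyclic graphs (DAGs) by weighting partial correlation tests with class labels, which they compute after reducing the data to $r$ features. We determine how large $r$ must be to control the resulting population bias. For equal class proportions and edge strength $\beta\le 1/100$, we construct a mixture in which every linear reduction with $r\le K\log K/(75\beta^2)$, followed by any hard or soft labeling, makes absent edges look stronger than present ones. Conversely, for any $K$ nonsingular Gaussians with proportions $\pi_k$, posterior labels based on $(4+o(1))\epsilon^{-2}\sum_k\log(1/\pi_k)$ linear features, chosen with knowledge of the mixture, bias every partial correlation by at most $\epsilon$, as $\epsilon\to0$. This bound involves neither the number of variables nor any condition number. If the features must be original variables and conditioning sets have size at most $q$, the constant 4 becomes $2(q+2)$. Both constants are optimal as $K\to\infty$ among labels that preserve the class proportions. If negative weights are allowed, one feature removes the bias for distinct classes.

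**Keywords:** Dimension reduction; Gaussian mixture; Lower bound; PC algorithm; Probabilistic labels

## 1. Introduction

Patients in a gene expression study often belong to several disease subtypes, each with its own regulatory network. Subtypes are usually assigned from a short list of marker genes or a few principal components. The assignments are then used to study thousands of other genes. This raises a design question: how many features must the classifier use for the subtype networks to come out right?

The MPenPC method of Liu, Sun and Liu (2019) makes the question precise. It forms one covariance matrix per class, weighting samples by soft labels, and tests partial correlations in each matrix. Its authors recommend reducing the dimension before computing labels, and their simulations use quadratic discriminant analysis (QDA) on 20 principal components. Their consistency result for soft labels assumes a condition on the labels. It does not say which reductions can supply adequate ones.

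Several lines of work bear on the question. Sufficient dimension reduction characterizes the projections that preserve Gaussian posteriors exactly (Cook and Forzani, 2009), but their dimension can equal the number of genes. Latent class analysis has long recognized that assigned labels bias later estimates. Signed weights correct this bias when the classifying and analyzed variables are independent within classes (Bolck et al., 2004; Vermunt, 2010). Kurbucz (2026) studies the distortion caused by coarsening given class probabilities. None of these bounds the number of features needed.

The closest technique is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), whose rate for average correlations is tight (Jain et al., 2019). Applied to the class variable, its information-increment argument controls bounded statistics with order $H(\pi)/(\pi_{\min}\epsilon^2)$ features, where $H$ is entropy. It does not control covariances, because a tiny admixture of a class with huge variance carries almost no information.

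In this paper we remove that obstacle, replace $H(\pi)/\pi_{\min}$ by $\sum_k\log(1/\pi_k)$, and prove lower bounds that match the leading constant for large $K$. The lower bounds persist when the first stage of MPenPC returns the exact union of the conditional independence graphs.

Section 2 gives the definitions, and Section 3 constructs the reduction. Section 4 states the results, and Section 5 describes the least favorable mixtures. Section 6 concludes. The remaining proofs are in the Appendix.

## 2. Methodology

### 2.1 Review of Weighted Skeleton Estimation

Let $X\in\mathbb R^p$ have law $P=\sum_{k=1}^K\pi_kP_k$, where $K\ge2$, $\pi_k>0$, and $P_k=N(\mu_k,\Sigma_k)$ is nonsingular. Write $E_k$ for expectation under $P_k$, and $\rho^{(k)}_{ij|S}$ for its partial correlations. When discussing skeletons, we assume that each $P_k$ is Markov to a DAG and that the following holds.

**Condition (F).** Adjacent nodes satisfy $|\rho^{(k)}_{ij|S}|\ge\beta$ for all $|S|\le q$. Nonadjacent nodes satisfy $\rho^{(k)}_{ij|S}=0$ for some set $S$ of at most $q$ neighbors of $i$, or of $j$.

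*Labels* are nonnegative measurable functions $w_1,\dots,w_K$ of $X$ that sum to one. Hard labels are included. Label $k$ has *mass* $u_k=Ew_k$. If $u_k>0$, it has *purity* $c_k=\pi_kE_kw_k/u_k$ and defines the law $dQ_k=w_k\,dP/u_k$. The weighted sample covariance of MPenPC estimates the covariance $\tilde\Sigma_k$ of $Q_k$. We denote its partial correlations by $\tilde\rho^{(k)}_{ij|S}$.

Stage II of MPenPC runs the PC-stable algorithm (Colombo and Maathuis, 2014) from an initial graph. Its population version deletes an edge on finding $|\tilde\rho^{(k)}_{ij|S}|\le\tau$, for a cutoff $\tau$. We will use the following fact repeatedly.

**LEMMA 1:** *If $a\Sigma\preceq\Sigma'\preceq b\Sigma$, with $a>0$ and $\Sigma\succ0$, then corresponding partial correlations of $\Sigma$ and $\Sigma'$ differ by at most $\frac12\log(b/a)$.*

*Proof.* Residual variances are minima of variances. Hence the $2\times2$ residual covariance matrices $V,V'$ of a pair given $S$ obey the same inequalities. Also,
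$$\min_{t>0}t^{-1}(t,\pm1)V(t,\pm1)^T=2\sqrt{V_{11}V_{22}}\,(1\pm\rho).$$
So $(1+\rho)/(1-\rho)$ changes by a factor in $[a/b,b/a]$. The claim follows because $\tanh$ is 1-Lipschitz. ∎

### 2.2 Labels Computed after Dimension Reduction

We require the labels to be functions of a *reduction* $Z\in\mathbb R^r$. This is either a *projection* $Z=AX$, with $A$ any matrix of rank $r$, or a *panel* of $r$ coordinates. To treat both types together, put
$$s=\begin{cases}2&\text{for projections},\\ q+2&\text{for panels},\end{cases}\qquad L=\sum_{k=1}^K\log\frac1{\pi_k}\ \ge\ K\log K .$$

Labels are *$\epsilon$-accurate* if $|\tilde\rho^{(k)}_{ij|S}-\rho^{(k)}_{ij|S}|\le\epsilon$ for all $k,i,j$ and all $|S|\le q$. Suppose that (F) holds and $\epsilon<\beta/2$. Then Stage II, run through level $q$ with $\tau=\beta/2$, recovers each skeleton from any supergraph. No true edge is deleted, so all required separating sets remain available.

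Labels *invert* class $k$ if
$$\max\Big\{\beta,\ \max_S|\tilde\rho^{(k)}_{ab|S}|\Big\}<\min_S|\tilde\rho^{(k)}_{ij|S}| \tag{1}$$
for some edge $\{a,b\}$ of class $k$ and some pair $\{i,j\}$ that is nonadjacent in class $k$ but lies in the conditional independence graph (CIG) of another class. Here $S$ ranges over sets of all sizes.

Inverting labels are not $\beta$-accurate. Moreover, Stage II started from the union of the CIGs fails at every cutoff: it either deletes $\{a,b\}$ or keeps $\{i,j\}$.

## 3. Computation of the Reduction

A *block* is a two-dimensional space of linear functions of $X$ in the projection case, and a set of $q+2$ coordinates in the panel case. If $p\le s$, simply take $Z=X$.

Let $f_k$ and $f$ be the densities of $Z$ under $P_k$ and $P$. The posterior labels are $w_k=\pi_kf_k/f$. They satisfy $u_k=\pi_k$, and $Z$ has the same law under $Q_k$ as under $P_k$. Define
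$$\Phi_k(Z)=\mathrm{KL}(f_k\|f),\qquad D_{kl}(Z)=-\log\int\sqrt{f_kf_l},\qquad d_{kl}=\max_{\text{blocks }B}D_{kl}(B).$$
The maximum exists by compactness. Neither $\Phi_k$ nor $D_{kl}$ decreases when features are added.

Fix $\gamma>0$ and an integer $m\ge1$. Start with one block attaining $d_{kl}$ for each pair $k<l$. Keep adding a block $B$, discarding redundant features, as long as one of these rules applies:

* **(a)** $\Phi_k(Z,B)-\Phi_k(Z)>\gamma^2/2$ for some $k$.
* **(b)** $D_{kl}(Z)<14md_{kl}$ and $D_{kl}(Z,B)-D_{kl}(Z)>d_{kl}/(7m)$ for some $k<l$.

Since $0\le\Phi_k\le\log(1/\pi_k)$, rule (a) is used at most $2L/\gamma^2$ times. Rule (b) is used at most $7m(14m-1)$ times per pair. The final dimension therefore satisfies
$$r\le s\,(2L/\gamma^2+49K^2m^2). \tag{2}$$
Rule (a) is the pinning argument, applied class by class. Rule (b) is the new ingredient. It gives each $Q_k$ moments of Gaussian size up to order $2m$, however different the covariances are.

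## 4. Theoretical Properties

Theorems 1–3 apply to both types of reduction, with the corresponding $s$. The first places no restriction on the labels.

**THEOREM 1 (Failure of All Labels):** *Let $\pi_k=1/K$ and $\beta\le\beta_0$, where $\beta_0=1/100$ for projections and $\beta_0>0$ depends only on $q$ for panels. There is a centered Gaussian DAG mixture satisfying (F) such that, whenever*
$$r\le\frac{s\,K\log K}{150\,\beta^2},$$
*all labels based on any $r$-dimensional reduction invert some class.*

For fixed $q$, the example has bounded condition numbers, and $p$ is polynomial in $K$ and $1/\beta$. For projections, each DAG is a matching, and any two share a fraction $1-1/K$ of their edges. The failure thus occurs under the high overlap that motivates joint estimation. It also covers labels learned from the same sample.

**COROLLARY 1 (Data-Driven Labels):** *Fix the mixture and $r$ of Theorem 1. From $n$ independent observations, choose in any manner a reduction and polynomials $g_1,\dots,g_K$ of degree at most two. Use soft labels proportional to $e^{g_k(Z)}$, or hard labels given by the first maximizer of $g_k(Z)$. Almost surely, for all large $n$, Stage II with Fisher tests, started from the true union of the CIGs, returns a wrong skeleton at every significance level.*

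This includes $k$-means and QDA on principal components. A mild condition on the masses gives the exact constant.

**THEOREM 2 (Sharp Lower Bound):** *Let $0<\eta<1/10$, and let $\beta$ be sufficiently small in terms of $q$ and $\eta$. For any proportions $\pi$, there is a centered Gaussian DAG mixture satisfying (F), in which some classes may coincide, with the following property. If labels based on an $r$-dimensional reduction have $u_k\ge\eta\pi_k$ for all $k$ and invert no class, then*
$$r\ge\frac{2s}{\beta^2}\Big\{(1-10\eta)L-\frac K{\eta^2}\Big\}.$$

**THEOREM 3 (Universal Upper Bound):** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon<1$ and $m=\lceil\log\{4/(\pi_{\min}\epsilon^2)\}\rceil$, and suppose that $m\epsilon\le c$. Every mixture of nonsingular Gaussians with proportions $\pi$ has a reduction with*
$$r\le 2sL\,(\epsilon^{-1}+Cm)^2+49sK^2m^2$$
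*whose posterior labels are $\epsilon$-accurate. For projections, the accuracy holds for conditioning sets of every size.*

Let $r^*(\pi,\epsilon)$ be the least $r$ such that every Gaussian mixture with proportions $\pi$, in every dimension, admits $\epsilon$-accurate labels with $u_k=\pi_k$ based on at most $r$ features.

**COROLLARY 2 (Exact Constants):** *For fixed $q$ and $\pi$,*
$$1-11(K/L)^{1/3}\le\liminf_{\epsilon\to0}\frac{\epsilon^2r^*}{2sL}\le\limsup_{\epsilon\to0}\frac{\epsilon^2r^*}{2sL}\le1 .$$

The upper bound follows from Theorem 3. For the lower bound, take $\beta=\epsilon$ and $\eta=(K/L)^{1/3}$ in Theorem 2; the claim is trivial if $\eta\ge1/10$.

The two sides agree as $K\to\infty$, and also as one proportion tends to zero with $K$ fixed. In these limits the thresholds are $4L/\epsilon^2$ linear features and $2(q+2)L/\epsilon^2$ genes. Taking $\epsilon$ just below $\beta/2$ determines the corresponding threshold for skeleton recovery within a factor of four. For equal proportions, Theorems 1 and 3 give its order, $sK\log K/\beta^2$, for every $K\ge2$ and all sufficiently small $\beta$.

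The barrier is caused by the nonnegativity of the labels.

**PROPOSITION 1 (Signed Weights):** *If $P_1,\dots,P_K$ are distinct, there are a scalar linear combination $Z$ of at most $2(K-1)$ coordinates and bounded real functions $w_k(Z)$, summing to one, for which $u_k=\pi_k$ and $\tilde\Sigma_k=\Sigma_k$ for all $k$.*

This extends the correction of Bolck et al. (2004) to Gaussian variables that are dependent within classes. The weights can be large, and we make no efficiency claim for them.

## 5. Least Favorable Mixtures

### 5.1 Settings

For panels, a *unit* with parameter $t$ consists of independent standard normals $U_1,\dots,U_q$ together with
$$Y_1=M\sum_{h=1}^qU_h+\xi_1,\qquad Y_2=M\sum_{h=1}^qhU_h+\xi_2 .$$
Here $(\xi_1,\xi_2)$ is a standard bivariate normal pair with correlation $t$, independent of $U$. The constant $M$ is large and depends only on $q$. The DAG has all edges $U_h\to Y_1$ and $U_h\to Y_2$, and it has $Y_1\to Y_2$ exactly when $t\ne0$. For projections, a unit is just the pair $(Y_1,Y_2)=(\xi_1,\xi_2)$.

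Take $\lambda\ge\beta$ and a set $\mathcal K$ of classes. The vector $X$ consists of the following parts, which are independent within each class:

* $N$ *shared pairs*, which are standard bivariate normal with correlation $\beta$ in every class.
* For each $k\in\mathcal K$, a *group* of $N$ units, with $t=0$ in class $k$ and $t=\lambda$ in every other class.

Let $P_0$ be the law with $t=\lambda$ in all groups. Classes outside $\mathcal K$ have law $P_0$.

For projections, (F) is immediate. For panels, let $R$ index the parents not conditioned on, and first set $t=0$. The partial covariance of $Y_1,Y_2$ is positive when $R\ne\emptyset$. For $h\in R$, the partial covariances of $U_h$ with $Y_1$ and $Y_2$ are $M$ and $Mh$. After also conditioning on the other $Y$, they are positive multiples of
$$1+M^2\sum_{g\in R}g(g-h)\qquad\text{and}\qquad h+M^2\sum_{g\in R}(h-g).$$
Both are nonzero when $M^2>q$.

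By continuity, there is $\lambda_*\in(0,1/4]$, depending only on $q$, such that all these partial correlations exceed $\lambda_*$ in absolute value for $0\le t\le\lambda_*$. Given all parents, the partial correlation of $Y_1,Y_2$ is $t$. Thus (F) holds when $\beta\le\lambda\le\lambda_*$, which we assume from now on. For projections, set $\lambda_*=1/4$. All covariance eigenvalues lie in $[1/\kappa,\kappa]$, with $\kappa$ depending only on $q$.

### 5.2 Information in a Reduction

The classes must share an information budget proportional to $r$. Let $I_\eta(k)$ be the Rényi divergence of order $1+\eta$ of the law of $Z$ under $P_k$ from its law under $P_0$. For $\eta=0$, this is the Kullback–Leibler divergence.

**LEMMA 2:** *For $0\le\eta\le1$ and every $r$-dimensional reduction,*
$$\sum_{k\in\mathcal K}I_\eta(k)\le\frac{(1+\eta)\lambda^2r}{2s(1-\lambda)(1-2\lambda)}.$$

### 5.3 Effect on the Tests

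Labels can distort the covariance in a few directions. On most units, however, only their purity matters.

**LEMMA 3:** *Let $u,\zeta\in(0,1)$, $r_0\ge1$ and $N\ge C_qKr_0/(u^6\zeta^2)$, where $C_q$ depends only on $q$. Suppose that $r\le r_0$, $k\in\mathcal K$ and $u_k\ge u$. Then at least half of the shared pairs have $\max_S|\tilde\rho^{(k)}|\le\beta+\zeta$. At least half of the pairs $(Y_1,Y_2)$ in group $k$ have $\min_S|\tilde\rho^{(k)}|\ge(1-c_k)\lambda-\zeta$.*

As an illustration, take $K=4$ equal classes and $r=20$ linear features, as in the simulations of Liu, Sun and Liu. Let $\mathcal K$ contain all classes, with $\beta=0.1$ and $\lambda=0.25$. Lemma 2 bounds the average divergence by $0.209$, so inequality (3) below gives $\sum_ku_kc_k<0.56$. Some label of mass at least $1/200$ then has purity below $4/7$. For large $N$, many of its absent edges have strength above $0.107$, while many true edges remain near $0.1$.

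## 6. Conclusion

For the Gaussian mixtures studied here, soft labels computed from a fixed number of linear features cannot support skeleton recovery uniformly as edges become weak. With equal proportions and small $\beta$, order $K\log K/\beta^2$ features are necessary and sufficient in the worst case, however many genes are measured.

The upper bound uses the true mixture, so it does not give the sample size needed to learn the reduction. The lower bounds concern tests weighted by one set of nonnegative labels, and they do not exclude other estimators. We have not determined whether the term $K^2m^2$ is necessary, nor the exact constant for skeleton recovery itself.

## Appendix A. Proofs of the Lower Bounds

### Proof of Lemma 2

Let $1+x_{k1},\dots,1+x_{kr}$ be the eigenvalues of the covariance of $Z$ under $P_k$ relative to its covariance under $P_0$. The relative eigenvalues for $X$ itself are $1$ and $1/(1\pm\lambda)$. Hence $|x_{ki}|\le\lambda':=\lambda/(1-\lambda)$.

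The Rényi divergence of $N(0,1+x)$ from $N(0,1)$ is
$$-\tfrac12\log(1+x)-\tfrac1{2\eta}\log(1-\eta x),$$
interpreted as a limit at $\eta=0$. It vanishes at $x=0$ and has derivative $(1+\eta)x/\{2(1+x)(1-\eta x)\}$. For $|x|\le\lambda'$, it is therefore at most $(1+\eta)x^2/\{4(1-\lambda')\}$. It remains to show that
$$\sum_{k,i}x_{ki}^2\le2\lambda'^2r/s .$$

*Projections.* Whiten $X$ under $P_0$, pair by pair. We may then take $A$ to have orthonormal rows. The whitened covariance of class $k$ is $I+\Delta_k$, where $\Delta_k$ is supported on group $k$ and has norm at most $\lambda'$. Let $\Pi_k$ be the coordinate projection onto that group. Then
$$\sum_{k,i}x_{ki}^2=\sum_k\|A\Delta_kA^T\|_F^2\le\lambda'^2\sum_k\|\Pi_kA^T\|_F^2\le\lambda'^2r .$$

*Panels.* The sum splits over units. It suffices to bound by $2\lambda'^2j/s$ the contribution of a unit with $j$ selected coordinates. This contribution is zero unless both $Y_1$ and $Y_2$ are selected.

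In that case, let $R$ index the omitted parents, and subtract the effects of the selected ones. Under $P_0$, the remaining pair has covariance
$$V=I+\lambda J+M^2\sum_{h\in R}(1,h)^T(1,h),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
In the class that owns the unit, its covariance is $V-\lambda J$. The contribution is thus $\lambda^2\operatorname{tr}\{(V^{-1}J)^2\}\le\lambda^2\operatorname{tr}V^{-2}$. There are three cases.

* If $R=\emptyset$, then $j=s$ and $\operatorname{tr}V^{-2}\le2(1-\lambda)^{-2}$.
* If $|R|=1$, then $2j/s\ge4/3$ and $\operatorname{tr}V^{-2}\le(1-\lambda)^{-2}+M^{-4}$.
* If $|R|\ge2$, then $\operatorname{tr}V^{-2}\to0$ as $M\to\infty$, uniformly in $\lambda$.

A sufficiently large $M$, depending only on $q$, gives the bound in each case. ∎

### Proof of Lemma 3

Under $P_l$, write $X=H_lZ+e_l$, with $e_l$ centered and independent of $Z$. Then $E_l(w_kX)$ lies in the column space of $H_l$. So does the range of $E_l(w_kXX^T)-(E_lw_k)\Sigma_l$. Therefore
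$$\tilde\Sigma_k=\bar\Sigma+W,\qquad\bar\Sigma=\sum_l\frac{\pi_lE_lw_k}{u_k}\Sigma_l,\qquad\operatorname{rank}W\le Kr .$$
The matrix $\bar\Sigma$ is block diagonal. Its shared pairs have correlation $\beta$, and its units in group $k$ have parameter $t=(1-c_k)\lambda$.

Since $Q_k\le P/u$, we have $\tilde\Sigma_k\preceq(\kappa/u)I$, and hence $\|W\|\le\kappa/u$. For a unit vector $v$, the density of $v^TX$ under $Q_k$ is at most $\sqrt\kappa/u$. A density bounded by $b$ has variance at least $1/(12b^2)$. Thus
$$\tilde\Sigma_k\succeq\frac{u^2}{12\kappa}I,\qquad\|W\|_F^2\le\frac{Kr_0\kappa^2}{u^2}.$$

For at least half of the shared pairs, and at least half of the units in group $k$, the corresponding rows of $W$ have Frobenius norm at most
$$\delta=(\kappa/u)\sqrt{2Kr_0/N}.$$
Fix one such pair or unit, and set its rows and columns of $W$ to zero. The resulting matrix $\Sigma'$ lies between $(1-\omega)\tilde\Sigma_k$ and $(1+\omega)\tilde\Sigma_k$, where $\omega=24\kappa\delta/u^2$. For large $C_q$, Lemma 1 shows that every partial correlation changes by at most $\zeta$.

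Under $\Sigma'$, the chosen pair or unit is uncorrelated with all other coordinates. By Section 5.1, its relevant partial correlations are equal to $\beta$ for a shared pair and at least $t$ for a unit. ∎

### Proof of Theorem 1

Let $\mathcal K$ contain all classes. Set $\lambda=6\beta$ and $\beta_0=\min(1/100,\lambda_*/6)$.

We use Fano's argument. Guess the class by sampling from $w(Z)$. The guess is correct with probability $a=\sum_ku_kc_k$. It would be correct with probability $1/K$ if $Z$ were drawn from $P_0$ independently of the class. Writing $\mathrm{kl}$ for binary divergence, data processing gives
$$\mathrm{kl}(a,1/K)\le K^{-1}\sum_kI_0(k). \tag{3}$$

Since $(1-\lambda)(1-2\lambda)\ge0.82$, Lemma 2 bounds the right side by $0.147\log K$. On the other hand, $\mathrm{kl}(3/4,1/K)\ge\frac16\log K$. For $K=2$ its value exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\log K-0.563$. Hence $a<3/4$.

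Labels of mass below $1/(16K)$ have total mass below $1/16$. Some class therefore has $u_k\ge1/(16K)$ and $c_k<4/5$. Choose $N$ by Lemma 3, with $u=1/(16K)$, $\zeta=\beta/20$ and $r_0$ equal to the bound in the theorem. The left side of (1) is then at most $1.05\beta$, and its right side is at least $1.15\beta$. ∎

### Proof of Corollary 1

We use two standard facts (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Bounded VC-subgraph classes have $L_2$ covering numbers bounded uniformly over probability measures. Bounded, suitably measurable classes with this property obey the uniform strong law, also after multiplication by a fixed square-integrable function.

The hard labels are indicators of intersections of $K-1$ quadratic inequalities in $X$, so they form a VC class. For soft labels, each $v_l=(1+e^{g_l-g_k})^{-1}$ ranges over a VC-subgraph class. Moreover,
$$w_k=\Big\{1+\sum_{l\ne k}(v_l^{-1}-1)\Big\}^{-1}$$
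has partial derivatives $w_k^2/v_l^2\le1$, so it inherits the covering property. Thus the weighted sample moments of degree at most two converge almost surely, uniformly over all allowed labels.

The class found in Theorem 1 has mass and smallest eigenvalue bounded away from zero. By Lemma 1, its sample partial correlations converge uniformly too. The gap between $1.05\beta$ and $1.15\beta$ therefore persists up to a vanishing error. The Fisher factors $(n_k-|S|-3)^{1/2}$, with $n_k$ the total sample weight, have ratios tending to one. So the true edge eventually has a smaller test statistic than the absent pair, for all conditioning sets. ∎

### Proof of Theorem 2

Let the $b=\lceil\eta K\rceil$ largest classes have law $P_0$, and let $\mathcal K$ contain the others. These $b$ classes have total proportion at least $\eta$. Their contribution to $L$ is at most
$$\log K+\frac{b-1}{K-1}L\le K+2\eta L .$$

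Set $\lambda=(1+3\eta)\beta$, with $\beta$ small enough that $\lambda\le\min(\lambda_*,\eta/3)$. We may assume $r\le r_0=2sL/\beta^2$. Choose $N$ by Lemma 3, with $u=\eta\pi_{\min}$ and $\zeta=\eta\beta/3$.

If $c_k<\eta$ for some $k\in\mathcal K$, then $(1-c_k)\lambda>(1+\eta)\beta$, and class $k$ is inverted. Hence $c_k\ge\eta$ for every $k\in\mathcal K$. Since $u_k\ge\eta\pi_k$ and $u_k\ge\eta E_0w_k$, it follows that
$$E_kw_k\ge\eta^2,\qquad E_kw_k/E_0w_k\ge\eta^2/\pi_k .$$

We now use the Rényi form of the strong converse, an idea due to Arimoto (1973). Hölder's inequality and $0\le w_k\le1$ give
$$(E_kw_k)^{1+\eta}\le(E_0w_k)^\eta e^{\eta I_\eta(k)} .$$
Consequently $I_\eta(k)\ge\log(1/\pi_k)-(2+2/\eta)\log(1/\eta)$. For $\eta<1/10$ we have $1+(2+2/\eta)\log(1/\eta)\le\eta^{-2}$, so
$$\sum_{k\in\mathcal K}I_\eta(k)\ge(1-2\eta)L-K/\eta^2 .$$
Lemma 2 finishes the proof, because
$$1-8\eta\le\frac{(1-\lambda)(1-2\lambda)}{(1+\eta)(1+3\eta)^2}\le1 .\qquad∎$$

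## Appendix B. Proofs of the Upper Bounds

Any Gaussian variable $y$, centered or not, satisfies
$$Ey^{2m}\le(2m-1)!!\,(Ey^2)^m\le(mEy^2)^m. \tag{4}$$

**LEMMA 4:** *Let $y$ be an affine function of $X$ that is standard normal under $P_k$. Put $\delta=D_{kl}(Z,y)-D_{kl}(Z)$. Let $\Gamma$ be the Gaussian law that draws $Z$ from the density proportional to $\sqrt{f_kf_l}$, and then draws $y$ from $P_l(\cdot\mid Z)$. Then*
$$E_\Gamma\{y-E_k(y|Z)\}^2\le16e^{7\delta}.$$
*In particular, taking $Z$ empty gives $E_ly^2\le16e^{7D_{kl}(y)}$.*

*Proof.* The claim is trivial if $y$ is a function of $Z$. Otherwise, let $\sigma_k^2\le1$ and $\sigma_l^2$ be its conditional variances, and put $\sigma^2=\sigma_k^2+\sigma_l^2$. Under $\Gamma$, the variable $\{E_l(y|Z)-E_k(y|Z)\}/\sigma$ has some law $N(a,t^2)$. Integrating first over $y$ and then over $Z$ gives
$$e^{-\delta}=\Big(\frac{2\sigma_k\sigma_l}{\sigma^2}\Big)^{1/2}\Big(1+\frac{t^2}2\Big)^{-1/2}\exp\Big(-\frac{a^2}{4+2t^2}\Big).$$
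Each factor is at most one, so each is at least $e^{-\delta}$. Hence
$$\sigma^2\le4e^{4\delta},\qquad1+t^2\le2e^{2\delta},\qquad a^2\le4\delta e^{2\delta}.$$
The required moment is at most $\sigma^2(1+t^2+a^2)\le16e^{7\delta}$. ∎

**LEMMA 5:** *Suppose the construction of Section 3 has stopped and $e^m\ge1/\pi_{\min}$. If $y$ is an affine function of a block and is standard normal under $P_k$, then $E_{Q_k}y^{2m}\le(C_0m)^m$, where $C_0=68e^2$.*

*Proof.* Write $Q_k=\sum_lQ_{kl}$, with $dQ_{kl}=(\pi_l/\pi_k)w_k\,dP_l$. The term $l=k$ contributes at most $m^m$. For $l\ne k$, we use
$$w_k\le\min\Big(1,\frac{\pi_kf_k}{\pi_lf_l}\Big)\le\Big(\frac{\pi_kf_k}{\pi_lf_l}\Big)^{1/2}. \tag{5}$$
Put $d=d_{kl}$ and $D=D_{kl}(Z)$. The initial blocks ensure that $D\ge d$.

First suppose $D\ge14md$. By Cauchy–Schwarz, (4), (5) and the last part of Lemma 4,
$$\int y^{2m}dQ_{kl}\le\frac{\pi_l}{\pi_k}(E_lw_k)^{1/2}(E_ly^{4m})^{1/2}\le\frac{e^{-D/2}(32me^{7d})^m}{\pi_{\min}}\le\frac{(32m)^m}{\pi_{\min}} .$$

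Otherwise, since rule (b) does not apply, $\delta\le d/(7m)$ in Lemma 4. Put $\bar y=E_k(y|Z)$. Then (4), (5) and Lemma 4 give
$$\int(y-\bar y)^{2m}dQ_{kl}\le\frac{e^{-D}}{\pi_{\min}}E_\Gamma(y-\bar y)^{2m}\le\frac{(16m)^m}{\pi_{\min}} .$$
Also $\int\bar y^{2m}dQ_{kl}\le E_k\bar y^{2m}\le m^m$, because $Z$ has its $P_k$ law under $Q_k$. Thus $\int y^{2m}dQ_{kl}\le(68m)^m/\pi_{\min}$.

Sum over $l$ and use $K/\pi_{\min}\le e^{2m}$. ∎

**LEMMA 6:** *Let $F,Q$ be probability laws with $\mathrm{KL}(F\|Q)\le\gamma^2/2$. If $|g-E_Fg|\le T$, $\operatorname{Var}_Fg\le v$, $v\ge1$ and $\gamma T\le1/2$, then*
$$|E_Qg-E_Fg|\le\gamma\sqrt v+\gamma^2T .$$

*Proof.* Put $\theta=\gamma/\sqrt v$ and $h=\pm\theta(g-E_Fg)$, with the sign chosen so that $E_Qh\le0$. For $|h|\le1/2$, we have $\log(1+h)\ge h-h^2/2-|h|^3$. The Donsker–Varadhan inequality gives
$$\gamma^2/2\ge E_F\log(1+h)-\log E_Q(1+h)\ge-\theta^2v/2-\theta^3Tv+\theta|E_Qg-E_Fg| .$$
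Rearranging proves the claim. ∎

### Proof of Theorem 3

Run the construction with the stated $m$ and with $\gamma\in[\epsilon/2,\epsilon]$ to be chosen below. Then $e^{-m}\le\gamma^2$ and $e^m\ge1/\pi_{\min}$.

Since $dQ_k/dP=f_k(Z)/f(Z)$ and rule (a) no longer applies, every block $B$ satisfies
$$\mathrm{KL}\big(P_k^{Z,B}\,\big\|\,Q_k^{Z,B}\big)=\Phi_k(Z,B)-\Phi_k(Z)\le\gamma^2/2. \tag{6}$$
Superscripts denote marginal laws.

Let $y_1,y_2$ be affine functions of one block that are independent standard normals under $P_k$. Put $T=eC_0m$. For small $c$, we have $\gamma T\le1/2$. By Lemma 5 and (4), under both $Q_k$ and $P_k$,
$$E\big(y_i^2\,1\{y_i^2>T\}\big)\le(C_0m)^m/T^{m-1}\le T\gamma^2 .$$

Using (6), apply Lemma 6 to the following functions:

* $\min(y_1^2,T)-\min(y_2^2,T)$, with $v=4$;
* $\min(y_2^2,T)$, with $v=2$;
* $y_i$ clipped to $[-\sqrt T,\sqrt T]$, with $v=1$.

These variance bounds hold because clipping cannot increase variance. Adding the truncation errors gives
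$$E_{Q_k}(y_1^2-y_2^2)\le2\gamma+2T\gamma^2,\qquad E_{Q_k}y_2^2\ge1-3\gamma,\qquad|E_{Q_k}y_i|\le2\gamma .$$
Hence, for an absolute constant $C$,
$$\frac{\operatorname{Var}_{Q_k}y_1}{\operatorname{Var}_{Q_k}y_2}\le1+2\gamma+Cm\gamma^2 .$$
Choose $\gamma=\epsilon/(1+Cm\epsilon)$, which is at least $\epsilon/2$ when $c\le1/C$. The variance ratio is then at most $e^{2\epsilon}$.

For projections, take $y_1,y_2$ along the generalized eigenvectors of $(\tilde\Sigma_k,\Sigma_k)$ with the largest and smallest eigenvalues. They span a block. For panels, do the same within each set of $q+2$ coordinates. In both cases Lemma 1 applies with $b/a\le e^{2\epsilon}$, and it gives accuracy $\epsilon$. The dimension bound is (2). ∎

### Proof of Proposition 1

Two distinct Gaussians differ on some set of at most two coordinates. Adding such a set refines the partition of the classes by their marginal laws. After at most $K-1$ additions, all marginals are distinct. A linear combination $Z$ of these coordinates, chosen outside finitely many proper algebraic sets, has distinct Gaussian densities $f_1,\dots,f_K$.

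The $3K$ functions $z^af_l(z)$, for $a=0,1,2$, are linearly independent. This follows from the tail-ordering argument of Teicher (1963). In a nontrivial relation, the class with the largest variance, and then the largest mean, would dominate as $z\to+\infty$. Integration against these functions therefore maps the bounded functions onto $\mathbb R^{3K}$.

For $k<K$, choose a bounded $w_k$ such that
$$E_l(w_kZ^a)=1\{k=l\}\,E_lZ^a\qquad(l=1,\dots,K;\ a=0,1,2).$$
Then $w_K=1-\sum_{k<K}w_k$ satisfies the same equations. If $g$ is a polynomial of degree at most two in $X$, then $E_l(g|Z)$ is a polynomial of degree at most two in $Z$. Hence $E(w_kg)=\pi_kE_kg$, as required. ∎
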